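\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Pp}{\mathbf P}
\newcommand{\HH}{\mathcal H_\Theta}

\begin{document}

\title{How often does an extreme learning machine fail?\\ A sharp uncertainty relation for the Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme learning machine (ELM) draws its hidden layer at random, so a given draw may be unable to reach a prescribed accuracy. Lin, Liu, Fang and Xu called the resulting tension between accuracy and confidence the uncertainty problem of ELM. We ask how large the probability of failure really is. For $n$ Gaussian neurons of width $\sigma$, accuracy $\varepsilon$, and $r$th-smooth targets in $d\ge2$ variables, we determine its logarithm up to constant factors, uniformly in $n$, $\sigma$ and $\varepsilon$. Above an explicit threshold for $n$ there are two regimes. If $n\sigma^{2d}\le1$, the exponent is $n^2\sigma^{2d}$, whatever the accuracy. If $n\sigma^{2d}>1$, it is $(n/J)^{d/(d-1)}\log(2\sigma^2J)$, where $J=\max\{\varepsilon^{-1/r},\sigma^{-2}\}$. In particular, for fixed width and accuracy, failure is superexponentially rare. In one variable it becomes impossible once $n\ge CJ$. It follows that confidence $1-\delta$ costs a number of neurons that is sublinear in $\log(1/\delta)$, and that repeating the trial is a wasteful way to obtain confidence. The proofs rest on estimating the probability that random points lie on a common analytic hypersurface.
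\end{abstract}

\section{Introduction}

An extreme learning machine (ELM) \cite{Huang} is a feed-forward network whose hidden parameters are sampled once and then frozen. Only the output weights are fitted. For radial basis functions the idea of fixing the centers goes back to \cite{BL}. Training becomes a linear problem, but the hypothesis space becomes random, and every guarantee carries a probability of failure.

Much is known about the accuracy of a typical draw. The accompanying confidence estimates usually come from matrix concentration or from the covering radius of the sampled parameters. Bach's bound for random features \cite{Bach} requires a number of neurons proportional to $\log(1/\delta)$ for confidence $1-\delta$. For $r$th-smooth functions of $d$ variables, errors of order $(n/\log(n/\delta))^{-r/d}$ have been obtained for ReLU$^k$ networks \cite{LiuMaoXu}, for analytic activations on the sphere \cite{LiMaoXu}, and for sigmoidal networks \cite{FuWang}. These results bound the probability of missing accuracy $\varepsilon$ by roughly $\exp(-cn\varepsilon^{d/r})$. Related work on the power of random information includes \cite{HKNPU,KS}. None of these papers determines the probability that a random hidden layer fails.

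Lin, Liu, Fang and Xu \cite{PartII}, continuing \cite{PartI}, made this probability an object of study. For Gaussian-type kernels of width $\sigma$ they stated an error bound that increases with $\sigma$ and holds with confidence $1-2\exp(-cn\sigma^{2d})$. They concluded that ELM has an \emph{uncertainty problem}: a small error and a very high confidence cannot be had together. As a remedy they recommended multiple trials. An upper bound on the probability of failure, however, cannot show that such a conflict exists. This leads to our question. \emph{What is the true relation between the accuracy of a Gaussian ELM and the probability of missing it?}

We answer it with matching upper and lower bounds on the exponent. The quantity $n\sigma^{2d}$ of \cite{PartII} is not the exponent, but it does separate two regimes. For narrow kernels the cheapest failure is a hole among the centers, and accuracy costs no confidence. For wide kernels holes are harmless. Failure then requires all the centers to lie on an analytic hypersurface of controlled complexity, and a real trade-off appears. For fixed $\sigma$ and $d\ge2$ it reads
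$$
\log\frac1{\Pp\{\text{error}>\varepsilon\}}\ \asymp\ \big(n\varepsilon^{1/r}\big)^{d/(d-1)}\log\frac1\varepsilon ,\qquad n\ge C\varepsilon^{-d/r}.
$$
This exponent is superlinear in $n$. No argument that needs the centers to fill the domain can reach it, since they all miss a fixed small ball with probability at least $e^{-Cn}$.

Section II states the uncertainty relation and the four estimates behind it. Section III derives the price of confidence and examines the remedy of multiple trials. Section IV contains the proofs, and Section V concludes.

\section{An uncertainty relation for ELM approximation}

\subsection{Extreme learning machine with Gaussian kernel}

Let $I=[-1,1]^d$ and $B=[-1-a,1+a]^d$ with $a>0$. The centers $\Theta=(\theta_1,\dots,\theta_n)$ are drawn independently from a distribution $\mu$ on $B$ whose density lies between $1/\kappa$ and $\kappa$. The hypothesis space is
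$$
\HH=\Big\{\sum_{j=1}^na_jG_\sigma(\cdot-\theta_j):a_j\in\R\Big\},\qquad G_\sigma(x)=e^{-|x|^2/(2\sigma^2)} .
$$
Up to an affine change of variables, this is the space of \cite{PartII} with kernel parameter $s=1$. As there, the output weights are unrestricted.

Write $r=r_0+r_1$ with $r_0\ge0$ an integer and $0<r_1\le1$. Let $\mathcal F^r$ consist of the functions on $I$ whose derivatives of order at most $r_0$ are bounded by $1$, and whose derivatives of order $r_0$ are $r_1$-H\"older with constant $1$. Distances are taken in the uniform norm $\|\cdot\|_I$. The error of a draw and the \emph{failure probability} are
$$
E(\Theta)=\sup_{f\in\mathcal F^r}\dist(f,\HH),\qquad p_n(\sigma,\varepsilon)=\Pp\{E(\Theta)>\varepsilon\}.
$$
Adding centers enlarges $\HH$, so $p_n$ is nonincreasing in $n$.

All constants, including those implied by $\asymp$, depend only on $d,r,a,\kappa$. The letters $c$ and $C$ may change from line to line. Throughout, $\sigma>0$ is arbitrary and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a sufficiently small constant. We put
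$$
J=\max\{\varepsilon^{-1/r},\sigma^{-2}\},\qquad \lambda=\sigma^2J\ge1,\qquad
n_*=\varepsilon^{-d/r}+\sigma^{-d}\Big(\log^{d/2}\frac1\varepsilon+\log^{1/2}\big(2+\tfrac1\sigma\big)\Big).
$$
We work in the range $n\ge Cn_*$. The first term of $n_*$ is unavoidable, because every $n$-dimensional space has error at least $cn^{-r/d}$ on $\mathcal F^r$ \cite{Lorentz}. The second term asks that $\sigma$ exceed the mean spacing $n^{-1/d}$ by a logarithmic factor.

\subsection{The uncertainty relation}

\begin{theorem}\label{T1}
Let $d\ge2$. There is a constant $C_0$ such that for all $n\ge C_0n_*$,
$$
e^{-C\Lambda}\le p_n(\sigma,\varepsilon)\le e^{-c\Lambda},\qquad
\Lambda=\begin{cases} n^2\sigma^{2d},& n\sigma^{2d}\le1,\\[2pt] (n/J)^{d/(d-1)}\log(2\lambda),& n\sigma^{2d}>1.\end{cases}
$$
The lower bound already holds for a single target $f\in\mathcal F^r$, chosen before the centers are drawn.
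\end{theorem}

As long as $\varepsilon\ge\sigma^{2r}$, the exponent $\Lambda$ does not involve $\varepsilon$. Accuracy is therefore free down to that level, and only beyond it does it cost confidence. For a fixed width, Theorem \ref{T1} gives the following orders.
$$
\begin{array}{c|c|c|c}
\text{accuracy }\varepsilon&\text{fixed}&n^{-\alpha r/d},\ 0<\alpha<1&Cn^{-r/d}\\ \hline
\log(1/p_n)&n^{d/(d-1)}&n^{(d-\alpha)/(d-1)}\log n&n\log n
\end{array}
$$
For the widths advised in \cite{PartII}, namely $n\sigma^{2d}=n^\alpha$ with small $\alpha>0$, and any accuracy $\varepsilon_0\ge\varepsilon\ge\sigma^{2r}$, the true exponent is $n^{1+\alpha/(d-1)}$. The exponent stated there is $n^\alpha$.

The power $d/(d-1)$ is infinite when $d=1$, and the uncertainty then disappears altogether.

\begin{theorem}\label{T2}
Let $d=1$. If $n\ge C_0J$, then $E(\Theta)\le\varepsilon$ for every choice of $n$ distinct centers in $B$, so $p_n(\sigma,\varepsilon)=0$. If $C_0n_*\le n\le c\sigma^{-2}$, then $\log(1/p_n(\sigma,\varepsilon))\asymp n^2\sigma^2$.
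\end{theorem}

Theorem \ref{T2} contradicts the lower bound in Proposition 1 of the arXiv version of \cite{PartII}. That bound rests on Lemma 10 there, which asserts $\|g'\|\le Cn^{1/2}\|g\|$ on an interval for all $g\in\HH$. No $n$-dimensional space satisfies this for large $n$. Such a space contains a nonzero function vanishing at $n-1$ equally spaced points, and this function has $\|g'\|\ge cn\|g\|$. We use no result of \cite{PartII} below.

\subsection{Two ways to fail}

Both theorems follow from four estimates. The first two bound the failure probability from above.

\begin{proposition}\label{P1}
There is $C_1>1$ with the following property for $n\ge C_1J^d$. If $d\ge2$, then
$$p_n(\sigma,\varepsilon)\le\exp\big(-c(n/J)^{d/(d-1)}\log(2\lambda)\big).$$
If $d=1$, then $E(\Theta)\le\varepsilon$ whenever the centers are distinct.
\end{proposition}

\begin{proposition}\label{P2}
There is $C_2$ such that $p_n(\sigma,\varepsilon)\le\exp(-cn^2\sigma^{2d})$ whenever $C_2n_*\le n\le C_1\sigma^{-2d}$.
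\end{proposition}

The next two exhibit bad draws. In Proposition \ref{P3} the centers gather in tiny clusters along an algebraic hypersurface. In Proposition \ref{P4} they leave a hole of radius about $\sigma^2n^{1/d}$ and are otherwise only mildly constrained.

\begin{proposition}\label{P3}
Let $d\ge2$, $n\ge1$ and $n'=\max\{n,J^d\}$. There is $f\in\mathcal F^r$ with
$$\Pp\{\dist(f,\HH)>\varepsilon\}\ge\exp\big(-C(n'/J)^{d/(d-1)}\log(2\lambda)\big).$$
\end{proposition}

\begin{proposition}\label{P4}
There is $0<c_1<1$ such that, if $\sigma^{-d}\le n\le c_1\sigma^{-2d}$, the constant function $1$ satisfies
$$\Pp\{\dist(1,\HH)>1/2\}\ge\exp(-Cn^2\sigma^{2d}).$$
\end{proposition}

\section{The price of confidence}

Inverting the uncertainty relation gives the size of the hidden layer needed for a prescribed confidence.

\begin{corollary}\label{C1}
Let $d\ge2$, $\sigma^{2r}\ge\varepsilon$ and $0<\delta\le1/2$. The least $n$ with $p_n(\sigma,\varepsilon)\le\delta$ satisfies
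$$
n\asymp\varepsilon^{-d/r}+\varepsilon^{-1/r}\left(\frac{\log(1/\delta)}{\log(2\sigma^2\varepsilon^{-1/r})}\right)^{1-1/d}.
$$
\end{corollary}

The bounds recalled in Section I, which concern other activations, use about $\varepsilon^{-d/r}\log(1/(\varepsilon\delta))$ neurons. In Corollary \ref{C1} the two costs add instead of multiplying, and the cost of confidence is sublinear in $\log(1/\delta)$.

Next consider the remedy of \cite{PartI,PartII}. Draw $T$ independent hidden layers of $n$ neurons each, with $n$ as in Theorem \ref{T1}, and keep the best one. Even if the target is known when the choice is made, the worst-case failure exponent is of order $T\Lambda$. If the same $Tn$ neurons form one layer, Theorem \ref{T1} gives the order $T^{d/(d-1)}\Lambda$ when $n\sigma^{2d}>1$, and $T^2\Lambda$ when $Tn\sigma^{2d}\le1$. So splitting a budget of neurons into trials loses a power of $T$ in the exponent. A comparison in the same direction, for the average risk of ensembles, appears in \cite{Ruben}.

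The upper bound also applies to learning. Let $m$ samples be drawn, independently of $\Theta$, from a law $\rho$ on $I\times[-1,1]$ with regression function $f_\rho\in\mathcal F^r$. Let $\hat f$ be the least squares fit from $\HH$, truncated to $[-1,1]$. By \cite[Theorem 11.3]{Gyorfi},
$$
\mathbf E_{\rho^m}\|\hat f-f_\rho\|_{L^2(\rho_X)}^2\le C\,\frac{n(1+\log m)}m+8\dist(f_\rho,\HH)^2 .
$$
In the range of Theorem \ref{T1}, with confidence $1-e^{-c\Lambda}$, the last term is at most $8\varepsilon^2$ for all such $\rho$ at once. We do not claim a matching lower bound for the failure probability of the truncated estimator.

\section{Proofs}

On $\C^d$, $|z|$ is the Euclidean norm and $z\cdot x=\sum z_jx_j$. We use three standard facts \cite{BE,Lorentz}. Every $f\in\mathcal F^r$ is within $Ck^{-r}$ of a polynomial of degree at most $k$ (Jackson's theorem). Every such $f$ extends to $\R^d$ with H\"older norm at most $C$. Finally, there is $A=A(d)\ge1$ such that every polynomial $q=\sum q_\alpha z^\alpha$ of degree at most $k$ satisfies
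\begin{equation}\label{poly}
\sum|q_\alpha|\le A^k\|q\|_I,\qquad\text{and hence}\qquad |q(z)|\le\big(A(1+|z|)\big)^k\|q\|_I .
\end{equation}
By the Hahn--Banach theorem, if $E(\Theta)>\varepsilon$, there are $f\in\mathcal F^r$ and a real measure $u$ on $I$ of total variation $1$ with
\begin{equation}\label{dual}
\int f\,du>\varepsilon,\qquad \int G_\sigma(x-\theta_j)\,du(x)=0\quad(1\le j\le n).
\end{equation}

\subsection{Proof of Proposition \ref{P1}}

We need three lemmas. Let $\mathbb D_R=\{z\in\C^d:\max|z_j|<R\}$. For $R\ge9$ and $N\ge1$, let $\mathcal W(R,N)$ be the class of holomorphic functions $W$ on $\mathbb D_{4R}$ with
$$|W|\le1\ \text{ on }\mathbb D_{4R},\qquad\|W\|_I\ge R^{-N}.$$
The first lemma is a Remez-type inequality of a familiar kind (compare \cite{NSV}). We include the proof because the dependence on $R$ matters.

\begin{lemma}\label{L1}
If $W\in\mathcal W(R,N)$ and $t\ge8N$, the set $\{x\in I:|W(x)|\le R^{-t}\}$ has volume at most $CR^{-t/(4N)}$. If $d=1$, then $W$ has at most $2N$ zeros in $I$.
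\end{lemma}

\begin{IEEEproof}
Let $x_0$ maximize $|W|$ on $I$. For $x\in\partial I$ put $w(\tau)=W(x_0+\tau(x-x_0))$, $|\tau|\le R$. By Jensen's formula, $w$ has $k\le2N$ zeros $\tau_i$ in $|\tau|<\sqrt R$. For $d=1$, taking $x$ to be the endpoint farther from $x_0$ gives the second claim.

Write $w=w_1\prod(\tau-\tau_i)$. The maximum principle gives $|w_1|\le1$, and $|w_1(0)|\ge R^{-N-k/2}\ge R^{-2N}$. Harnack's inequality for $-\log|w_1|$ on $|\tau|<\sqrt R$ gives $|w_1|\ge R^{-4N}$ on $[0,1]$. So $|w(\tau)|\le R^{-t}$ with $\tau\in[0,1]$ forces $k\ge1$ and $\prod|\tau-\tau_i|\le R^{-t/2}$. By P\'olya's inequality for monic polynomials, these $\tau$ form a set of length at most $4R^{-t/(2k)}\le4R^{-t/(4N)}$. Integrating in polar coordinates about $x_0$ finishes the proof.
\end{IEEEproof}

The second lemma says that on the zero set of $W$, bounded holomorphic functions have only about $NM^{d-1}$ degrees of freedom at precision $R^{-cM}$, instead of $M^d$. Such a drop in dimension also drives the determinant method of Bombieri and Pila \cite{BP}.

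\begin{lemma}\label{L2}
Let $W\in\mathcal W(R,N)$ and let $M\ge1$ be an integer. There is a space $\mathcal V$ of polynomials with $\dim\mathcal V\le2NM^{d-1}$ and the following property. For every holomorphic $F$ with $|F|\le1$ on $\mathbb D_{4R}$, some $v\in\mathcal V$ satisfies
$$|F-v|\le2^{d+1}(4/\sqrt R)^M\quad\text{on }\{x\in I:W(x)=0\}.$$
\end{lemma}

\begin{IEEEproof}
With $x_0$ as above, use the variable $\zeta=(z-x_0)/R$ and the Hardy space $H^2$ of the unit polydisc, in which the monomials $\zeta^\alpha$ are orthonormal. Let $\pi$ project onto the space $\mathcal P$ of polynomials of degree less than $M$. The operator $Tq=\pi(Wq)$ is a contraction of $\mathcal P$. When the monomials are ordered by degree it is triangular, with all diagonal entries equal to $W(x_0)$. So its singular values are at most $1$ and their product is at least $R^{-N\dim\mathcal P}$. Hence at most $2N\dim\mathcal P/M\le2NM^{d-1}$ of them are smaller than $R^{-M/2}$. Let $\mathcal V$ be spanned by the corresponding left singular vectors.

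Since $\|\pi F\|\le1$, we can write $\pi F=v+Tq$ with $v\in\mathcal V$ and $\|q\|\le R^{M/2}$. Then $F-Wq-v=(1-\pi)(F-Wq)$ has norm at most $2R^{M/2}$ and no terms of degree less than $M$. On $I$ we have $|\zeta_j|\le2/R$, so by the Cauchy--Schwarz inequality its modulus there is at most
$$
2R^{M/2}\Big(\sum_{|\alpha|\ge M}(2/R)^{2|\alpha|}\Big)^{1/2}\le2R^{M/2}(4/R)^M(4/3)^{d/2}.
$$
Where $W=0$, this function equals $F-v$.
\end{IEEEproof}

We combine the two lemmas by a sample compression argument in the style of \cite{FW}.

\begin{lemma}\label{L3}
There are $R_0\ge9$ and $C_3$ with the following property. Let $R\ge R_0$ and $n\ge C_3N^d$, and let $x_1,\dots,x_n$ be independent points of $I$ with a common density at most $\kappa^2$. The probability that some $W\in\mathcal W(R,N)$ vanishes at all of them is zero if $d=1$. If $d\ge2$, it is at most
$$\min\Big\{e^{-n},\ \exp\big(-c(n/N)^{d/(d-1)}\log R\big)\Big\}.$$
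\end{lemma}

\begin{IEEEproof}
For $d=1$ use Lemma \ref{L1}. For $d\ge2$ let $M=\lfloor(n/(4N))^{1/(d-1)}\rfloor$, and choose $C_3$ so that $M\ge32N$.

Suppose that $W$ vanishes at all the points, and take $\mathcal V$ from Lemma \ref{L2}. Its restriction to the points has dimension $k\le2NM^{d-1}\le\min\{n/2,M^d\}$. Fix a basis of this restriction, and choose a set $S$ of $k$ indices on which the determinant of the basis has maximal modulus. By Cramer's rule,
$$\max_j|v(x_j)|\le k\max_{j\in S}|v(x_j)|\qquad(v\in\mathcal V).$$
Consequently, \emph{every} $F\in\mathcal W(R,N)$ that vanishes at the points indexed by $S$ satisfies
\begin{equation}\label{compress}
\max_{j\le n}|F(x_j)|\le(k+1)2^{d+1}(4/\sqrt R)^M\le R^{-M/4},
\end{equation}
provided $R_0$ is large.

For a fixed $S$ with $|S|\le n/2$, consider the event that some member of $\mathcal W(R,N)$ vanishes at the points indexed by $S$, and that every such member is at most $R^{-M/4}$ in modulus at all $n$ points. This event is Borel, since $\mathcal W(R,N)$ is compact by Montel's theorem. Condition on the points indexed by $S$ and fix one such member $F$. The remaining points, at least $n/2$ in number, must all fall in $\{|F|\le R^{-M/4}\}$. By Lemma \ref{L1}, each does so with probability at most $CR^{-M/(16N)}$. Summing over $S$, the probability in question is at most
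$$2^n\big(CR^{-M/(16N)}\big)^{n/2}\le R^{-nM/(64N)}$$
for large $R_0$. It remains to note that $nM/N\ge32n$ and $nM/N\ge c(n/N)^{d/(d-1)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P1}]
Suppose that $E(\Theta)>\varepsilon$, and take $f$ and $u$ from \eqref{dual}. The entire function
$$\Phi(z)=\int e^{z\cdot x/\sigma^2}G_\sigma(x)\,du(x)$$
vanishes at every center. We show that it is not too small on $I$.

Choose a polynomial $q_1$ of degree at most $CJ$ with $\|f-q_1\|_I\le\varepsilon/4$. Since $\sigma^{-2}\le J$ and $\varepsilon\ge e^{-rJ}$, a Taylor polynomial $q_2$ of $1/G_\sigma$ of degree at most $CJ$ satisfies $\|q_2G_\sigma-1\|_I\le\varepsilon/8$. Then $q=q_1q_2$ has $\int qG_\sigma\,du\ge\varepsilon/2$ and $\|q\|_I\le e^{CJ}$. By \eqref{poly}, $|\int x^\alpha G_\sigma\,du|\ge e^{-CJ}$ for some $|\alpha|\le CJ$. The Taylor coefficient $\Phi_\alpha$ is this integral divided by $\alpha!\,\sigma^{2|\alpha|}\le(C\lambda)^{|\alpha|}$. Hence there is a constant $K$ with
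$$|\Phi_\alpha|\ge(2\lambda)^{-KJ},\qquad|\alpha|\le KJ.$$

Put $K'=\max\{2edA,K+1\}$ and $k=\lceil K'J\rceil$. On $I$, the Taylor polynomial of $\Phi$ of degree $k$ differs from $\Phi$ by at most $\sum_{j>k}(d/\sigma^2)^j/j!\le(ed/(K'\lambda))^k$. Applying \eqref{poly} to this polynomial gives
$$(2\lambda)^{-KJ}\le A^k\|\Phi\|_I+(2\lambda)^{-(K+1)J}.$$
Therefore $\|\Phi\|_I\ge(2\lambda)^{-CJ}$.

Let $R=R_0\lambda$. On $\mathbb D_{4R}$ we have $|\Phi((1+a)z)|\le e^{CR/\sigma^2}\le e^{CJ}$. So a constant multiple of $\Phi((1+a)z)$ belongs to $\mathcal W(R,CJ)$ and vanishes at all the points $\theta_j/(1+a)\in I$. Lemma \ref{L3} gives the claim for $d\ge2$, and Lemma \ref{L1} gives it for $d=1$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P2}}

Here Lemma \ref{L3} is applied locally.

\begin{IEEEproof}[Proof of Proposition \ref{P2}]
For a small constant $\gamma$, to be fixed before $C_2$, put
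$$\Omega=\gamma n^{1/d},\qquad D=\sigma^2\Omega^2,\qquad\ell=\sigma^2\Omega=\sigma\sqrt D .$$
Since $n\sigma^{2d}\le C_1$, we may assume $\ell\le\min\{1,a/2\}$. For large $C_2$ we have $D\ge1$, so $\ell\ge\sigma$. Partition $B$ into congruent cubes $Q$ with midpoints $z_Q$ and half-side $\ell'\in[\ell/2,\ell]$. There are at most $C\sigma^{-d}$ of them. The expected number of centers in each is at least $cn\ell^d=c\gamma^{-d}D^d$, with $c$ independent of $\gamma$.

Put $K=8dR_0^2$. Call $Q$ bad if, after $Q$ is rescaled to $I$, some member of $\mathcal W(R_0,(K+1)D)$ vanishes at all centers in $Q$. Fix $\gamma$ so small that half the expected number of centers in $Q$ exceeds $C_3((K+1)D)^d$. Apply Chernoff's bound to this number, and then Lemma \ref{L3} conditionally on which centers lie in $Q$. The probability that some cube is bad is at most
$$C\sigma^{-d}e^{-cn^2\sigma^{2d}}\le e^{-cn^2\sigma^{2d}/2},$$
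because $n^2\sigma^{2d}\ge C_2^2\log(2+1/\sigma)$.

Suppose that no cube is bad and that \eqref{dual} holds. The function $W=G_\sigma*u$ is entire and vanishes at the centers. Put $m_Q=\int e^{-|x-z_Q|^2/(4\sigma^2)}\,d|u|(x)$. Since $\ell\ge\sigma$, we have $\sum_Qm_Q\le C$. From
$$\operatorname{Re}\,(z-x)\cdot(z-x)\ge\tfrac12|x-z_Q|^2-|z-z_Q|^2$$
we get $|W|\le e^{KD}m_Q$ on $z_Q+\ell'\mathbb D_{4R_0}$. As $Q$ is not bad, it follows that $|W|\le e^{-D}m_Q$ on $Q$. Moreover,
$$\int_{\R^d\setminus B}|W|\le\int_{|x|\ge a}G_\sigma\le C\sigma^de^{-a^2/(4\sigma^2)}\le C\sigma^de^{-D}.$$
Together these give $\sigma^{-d}\|W\|_{L^1(\R^d)}\le CD^{d/2}e^{-D}$.

Extend $f$ to $\R^d$. Fix a smooth even function $\chi$ that is supported in the unit ball and equals $1$ near the origin, and define $\phi$ by $\hat\phi=\chi(\cdot/\Omega)$. Then $\|f-f*\phi\|_\infty\le C\Omega^{-r}$. Also $\phi=\sigma^{-d}\psi*G_\sigma$, where $\hat\psi(\xi)=(2\pi)^{-d/2}\chi(\xi/\Omega)e^{\sigma^2|\xi|^2/2}$. Rescaling and bounding $d+1$ derivatives of $\chi(\xi)e^{D|\xi|^2/2}$ gives $\|\psi\|_{L^1}\le CD^{d+1}e^{D/2}$. Hence
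$$
\int f\,du\le C\Omega^{-r}+\sigma^{-d}\Big|\int(f*\psi)\,W\Big|\le C\Omega^{-r}+Ce^{-D/4}.
$$
The condition $n\ge C_2n_*$ gives $\Omega\ge\gamma C_2^{1/d}\varepsilon^{-1/r}$ and $D\ge\gamma^2C_2^{2/d}\log(1/\varepsilon)$. For large $C_2$ the right side is therefore at most $\varepsilon$, which contradicts \eqref{dual}. So failure requires a bad cube.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P3}}

We need three more lemmas. Put $\omega(t)=\min\{t^2,\sqrt t\}$ for $t\ge0$. This function is increasing, and $\omega(st)\le\max\{1,s^2\}\,\omega(t)$. For all $A',\eta'>0$ there is $K$ with
\begin{equation}\label{absorb}
A'te^{2\sqrt t}\le\eta'e^{K\omega(t)}\qquad(t\ge0),
\end{equation}
since the left side is below $\eta'$ for small $t$.

The first lemma turns a polynomial that vanishes at the centers into a proof of failure. It uses the classical construction of a smooth bump by infinite convolution \cite[Section 1.3]{Hormander}.

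\begin{lemma}\label{L4}
There is $0<\eta<1$ with the following property. Let $J'\ge\max\{1,\sigma^{-2}\}$ and $\xi\in\R^d$. Suppose that a complex polynomial $P$ vanishes at every center and satisfies
\begin{equation}\label{cert}
|P(i\sigma^2\xi+z)-1|\le\eta\exp\Big(\eta J'\,\omega\Big(\frac{|z|}{\sigma^2J'}\Big)\Big)\qquad(z\in\C^d).
\end{equation}
Then $\|e^{i\xi\cdot x}-g\|_I\ge3/5$ for all $g\in\HH+i\HH$.
\end{lemma}

\begin{IEEEproof}
Let $U,U'$ be independent and uniform on $[-1,1]$. For real $s,t$,
$$
|\mathbf Ee^{(s+it)U}|^2=\mathbf E\big[e^{s(U+U')}\cos t(U-U')\big]\le e^{s^2/3}-e^{-2|s|}\Big(1-\frac{\sin^2t}{t^2}\Big).
$$
Treating $|s|\le1$ and $|s|>1$ separately gives $|\mathbf Ee^{(s+it)U}|\le\exp(s^2-c\min\{t^2,1\})$.

Let $Y=\sum_{k\ge1}Y_k/(2k^2)$, where the $Y_k$ are independent and uniform on $I$. Then $Y\in I$. Since $\sum_k\min\{t^2/(4k^4),1\}\ge c\,\omega(|t|)$, the transform $\mathcal L(\zeta)=\mathbf Ee^{\zeta\cdot Y}$ satisfies
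$$|\mathcal L(s+it)|\le\exp\big(|s|^2-c_0\omega(|t|)\big)\qquad(s,t\in\R^d)$$
for some $c_0>0$. Let $N=\lceil8J'\rceil$, and let $v$ be the density of the mean of $N$ independent copies of $Y$. It is smooth and supported in $I$, and its transform is $\mathcal L(\zeta/N)^N$.

Put $\tilde P(\zeta)=P(\sigma^2(i\xi+\zeta))$ and $w=\tilde P(-\partial)v-v$. Then $\int e^{\zeta\cdot x}w\,dx=(\tilde P(\zeta)-1)\mathcal L(\zeta/N)^N$. For $\zeta=s+it$ we have $J'\omega(|\zeta|/J')\le C(|s|^2/N+N\omega(|t|/N))$. So for small $\eta$, by \eqref{cert}, the transform of $w$ is bounded by
$$\eta\exp\big(2|s|^2/N-\tfrac12c_0N\omega(|t|/N)\big).$$
Fourier inversion in $t$, with $s=Nx/4$, yields $|w(x)|\le C\eta N^{d/2}e^{-N|x|^2/8}$. Since $1/G_\sigma(x)\le e^{N|x|^2/16}$, we get $\int|w|/G_\sigma\le C\eta\le1/4$.

Now let $u=e^{-i\xi\cdot x}(v+w)/G_\sigma$, which is supported in $I$. For each center $\theta$,
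$$\int G_\sigma(x-\theta)u(x)\,dx=G_\sigma(\theta)\,P(\theta)\,\mathcal L\big((\theta/\sigma^2-i\xi)/N\big)^N=0 .$$
With $b=\int v/G_\sigma\ge1$, we have $|\int e^{i\xi\cdot x}u|\ge b-1/4$ and $\|u\|_{L^1}\le b+1/4$. The ratio is at least $3/5$.
\end{IEEEproof}

The next lemma is the usual interpolation by needle polynomials.

\begin{lemma}\label{L5}
There is an integer $A_1\ge1$ with the following property. Let $k\ge1$, and let $Y\subset I$ have mutual distances at least $1/k$. Any complex data on $Y$ bounded by $1$ are interpolated by a polynomial $q$ of degree at most $A_1k$ with $\|q\|_I\le C$, and $q$ depends linearly on the data.
\end{lemma}

\begin{IEEEproof}
Let $m$ be odd with $Kk\le m\le Kk+2$, and let $T_m$ be the Chebyshev polynomial. The even polynomial $\psi(t)=(T_m(t)/(tT_m'(0)))^{d+1}$ has $\psi(0)=1$ and $|\psi(t)|\le\min\{1,(m|t|)^{-d-1}\}$ on $[-1,1]$. So $\psi_y(x)=\psi(|x-y|/(2\sqrt d))$ is a polynomial in $x$. By the separation, $\sum_{y\in Y}|\psi_y|\le C$ on $I$, and $\sum_{y\ne y'}|\psi_y(y')|\le CK^{-d-1}$ for each $y'\in Y$. For a large constant $K$, the matrix $(\psi_y(y'))$ is thus within $1/2$ of the identity in the $\ell^\infty$ operator norm, and its inverse gives the coefficients of $q$.
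\end{IEEEproof}

The third lemma is the main construction. It produces a slight perturbation of a hyperplane that carries $M^{d-1}$ real points whose Lagrange polynomials cost only $(2\lambda)^{CM}$. The absence of a factor $\log M$ in this exponent is what makes Theorem \ref{T1} sharp when $\lambda$ is bounded.

\begin{lemma}\label{L6}
Let $d\ge2$ and $\lambda\ge1$, let $L\ge1$ be an integer, and put $M=2^{L/(d-1)}$. There are a set $X\subset[-3/4,3/4]^d$ of $2^L$ points and polynomials $V$ and $Q_x$ $(x\in X)$ such that $V=0$ on $X$, $Q_x(x)=1$, $Q_x=0$ on $X\setminus\{x\}$, and
$$
\big|V(z)-(z_d-\tfrac12)\big|\le\tfrac1{100}e^{\sqrt{|z|/\lambda}},\qquad|Q_x(z)|\le(2\lambda)^{CM}e^{\sqrt{|z|/\lambda}}\qquad(z\in\C^d).
$$
\end{lemma}

\begin{IEEEproof}
Put $\Gamma=10^7\lambda^2$ and $m_k=2^{k/d}$. Define weights by
$$w_1=\dots=w_{d-1}=1,\qquad w_{k+d-1}=w_k^2\,\Gamma^{-km_k}\quad(k\ge1).$$
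By induction they are nonincreasing. The numbers $y_k=2^{-k/(d-1)}\log_\Gamma(1/w_k)$ satisfy $y_{k+d-1}=y_k+\frac12k2^{k/d-k/(d-1)}$, so they are bounded. Hence
\begin{equation}\label{weights}
1/w_k\le(2\lambda)^{C2^{k/(d-1)}} .
\end{equation}
Define polynomials by $U_k=z_k$ for $k<d$, $U_d=(z_d-\frac12)/w_d$, and
\begin{equation}\label{rec}
w_{k+d}U_{k+d}=w_{k+d-1}\big(U_{k+d-1}+2-12U_k^2\big)\qquad(k\ge1).
\end{equation}
Let $X$ be the common zero set of $U_{L+1},\dots,U_{L+d}$, and let $V=w_{L+d}U_{L+d}$.

\emph{The points.} Points $x\in X$ correspond bijectively to sequences $u_k=U_k(x)$, $k\le L+d$, that obey \eqref{rec} and end in $d$ zeros. Solve for $u_L,\dots,u_1$ in turn. If $u_{k+d-1}$ and $u_{k+d}$ lie in $[-\frac12,\frac12]$, then
$$12u_k^2=2+u_{k+d-1}-\frac{w_{k+d}}{w_{k+d-1}}u_{k+d}\in[1,3].$$
So there are exactly two choices of $u_k$. They are real and opposite, with $12^{-1/2}\le|u_k|\le\frac12$. Thus $X$ has $2^L$ points $(u_1,\dots,u_{d-1},\frac12+w_du_d)$, all in $[-3/4,3/4]^d$. Put
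$$Q_x=\prod_{k=1}^L\frac{U_k+U_k(x)}{2U_k(x)} .$$
Clearly $Q_x(x)=1$. If $x'\in X\setminus\{x\}$, then at the largest index $k$ where the two sequences differ we have $U_k(x')=-U_k(x)$. So $Q_x(x')=0$.

\emph{The bounds.} Summing \eqref{rec} gives
\begin{equation}\label{tele}
w_{k+d}U_{k+d}=z_d-\tfrac12+\sum_{j=1}^k\Gamma^{-jm_j}\big(2w_j^2-12(w_jU_j)^2\big).
\end{equation}
Let $Z=2+|z|$. We claim that $|w_kU_k|\le Z^{m_k}$. This is clear for $k\le d$. By induction, the right side of \eqref{tele} is at most $Z+14Z^{2m_k}\sum_j\Gamma^{-j}\le Z^{2m_k}=Z^{m_{k+d}}$ in modulus, which proves the claim.

Put $s=\sqrt{|z|/\lambda}$. Since $Z\le2\lambda(1+s)^2$, every $m\ge1$ satisfies
\begin{equation}\label{Zm}
Z^m\le(8\lambda m^2)^me^s .
\end{equation}
Using \eqref{tele}, then \eqref{Zm} with $m=2m_j$, and $m_j^4\le4^j$, we obtain
$$\big|V-(z_d-\tfrac12)\big|\le14e^s\sum_{j\ge1}\big(1024\lambda^24^j\Gamma^{-j}\big)^{m_j}\le e^s/100 .$$
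Finally, $|Q_x|\le3^LZ^m\prod_{k\le L}w_k^{-1}$, where $m=\sum_{k\le L}m_k\le C2^{L/d}$. Since $L2^{L/d}\le CM$, the bound on $Q_x$ follows from \eqref{weights} and \eqref{Zm}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P3}]
We use small constants $\gamma_1,\gamma_2,\gamma_3$. They are fixed in this order, and $\varepsilon_0$ is fixed after them.

\emph{Step 1: the target.} Let $\xi=(0,\dots,0,\gamma_1\varepsilon^{-1/r})$. For small $\gamma_1$ and $\varepsilon_0$, both $4\varepsilon\cos(\xi\cdot x)$ and $4\varepsilon\sin(\xi\cdot x)$ belong to $\mathcal F^r$. Whenever Lemma \ref{L4} applies, one of them is at distance at least $4\varepsilon\cdot\frac3{10}>\varepsilon$ from $\HH$. It thus suffices to verify the hypothesis of Lemma \ref{L4}, with $J'=J$, on an event of the stated probability. One of the two targets then fails with at least half that probability, and the factor $1/2$ is absorbed in the exponent.

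\emph{Step 2: the event.} Let $k=\lfloor\gamma_3J\rfloor$, which is at least $1$ for small $\varepsilon_0$. Let $L\ge1$ be least with $n_1:=2^Lk^d\ge n$, so that $n_1\le2n'$. Deleting centers preserves failure, so we may work with $n_1$ centers. Take $M,X,V,Q_x$ from Lemma \ref{L6}. By Cauchy's estimates there is $\Xi=(2\lambda)^{CM}\ge\max\{2^L,\lambda\}$ such that each $Q_x$ is $\Xi$-Lipschitz on $I$ and $|Q_x(z)|\le\Xi e^{\sqrt{|z|/\lambda}}$. Put $\beta=\gamma_2\Xi^{-4}$.

The \emph{cluster} at $x\in X$ consists of the $k^d$ cubes
$$x+\frac\beta k\big(j+[0,\tfrac12]^d\big),\qquad j\in\{0,\dots,k-1\}^d .$$
For small $\gamma_2$ these cubes lie in $I$. On the cluster at $x$ we have $|Q_x-1|\le\sqrt d\,\Xi\beta\le1/4$, and on every other cluster $|Q_x|\le\sqrt d\,\Xi\beta\le1/4$. In particular the clusters are disjoint. Our event is that each of the $n_1$ cubes contains exactly one center. Its probability is at least
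$$
n_1!\,(c\beta^dk^{-d})^{n_1}\ge(c\beta^d)^{n_1}\ge\exp\big(-Cn_1M\log(2\lambda)\big),
$$
and $n_1M=(n_1/k)^{d/(d-1)}\le C(n'/J)^{d/(d-1)}$. Assume from now on that the event occurs.

\emph{Step 3: interpolation at the centers.} Let $m=2A_1k$, and let $y$ be data on $\Theta$ bounded by $1$. By Lemma \ref{L5}, for each $x\in X$ there is a polynomial $q_x$ of degree at most $m$, with $\|q_x\|_I\le C^m$, such that
$$q_x\big((\theta-x)/\beta\big)=y(\theta)Q_x(\theta)^{-2m}$$
for all centers $\theta$ in the cluster at $x$. Put
$$F_y(z)=\sum_{x\in X}Q_x(z)^{2m}\,q_x\big((z-x)/\beta\big).$$
By \eqref{poly}, $|q_x((z-x)/\beta)|\le(C(1+|z|)/\beta)^m$. At a center $\theta$, the term from its own cluster equals $y(\theta)$. The other terms sum to at most
$$\Xi(\sqrt d\,\Xi\beta)^{2m}(C/\beta)^m\le(C\Xi^3\beta)^m\le1/2$$
in modulus. So the linear map $y\mapsto F_y|_\Theta$ has an inverse of norm at most $2$ in $\ell^\infty$. Using $1+|z|\le2\lambda e^{\sqrt{|z|/\lambda}}$, we conclude that any data bounded by $1$ are interpolated exactly by a polynomial of modulus at most
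\begin{equation}\label{interp}
(C\Xi^3\lambda/\beta)^me^{3m\sqrt{|z|/\lambda}}\le\beta^{-2m}e^{3m\sqrt{|z|/\lambda}} .
\end{equation}

\emph{Step 4: the polynomial.} Let $z_0=i\sigma^2\xi$. Then $|z_0|\le\lambda$, and Lemma \ref{L6} gives
$$|V(z_0)|\ge\max\{\tfrac12,|z_0|\}-e/100\ge c\lambda .$$
Put $W=V/V(z_0)$ and $t=|z|/\lambda$. By Lemma \ref{L6} and the Schwarz lemma,
\begin{equation}\label{Wb}
|W(z_0+z)|\le Ce^{\sqrt t},\qquad|1-W(z_0+z)|\le Cte^{\sqrt t}.
\end{equation}
Also $W$ is $C$-Lipschitz on $I$ and vanishes on $X$, so $|W|\le C\beta$ at the centers.

Let $b=3m$, and let $S$ be the Taylor polynomial of $(1-w)^{-b}$ of degree $b-1$. Then $|S(w)|\le4^b(1+|w|)^b$ for all $w$. Cauchy's estimates on $|w|=1/2$ give $|(1-w)^{-b}-S(w)|\le2(4|w|)^b$ for $|w|\le1/4$. So the values of $(1-W)^{-b}-S(W)$ at the centers are bounded by $(C\beta)^{3m}$. By \eqref{interp}, and since $\gamma_2$ is small, they are interpolated by a polynomial $F$ with $|F(z)|\le e^{b\sqrt{|z|/\lambda}}$. The polynomial
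$$P=1-(1-W)^b\big(S(W)+F\big)$$
vanishes at every center. By \eqref{Wb} and \eqref{absorb},
$$|P(z_0+z)-1|\le\big(Cte^{2\sqrt t}\big)^b\le\eta\,e^{Kb\,\omega(t)},$$
where $C$ and $K$ do not depend on $\gamma_3$. Since $b\le6A_1\gamma_3J$, a small $\gamma_3$ makes $Kb\le\eta J$. This is \eqref{cert}.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P4}}

\begin{IEEEproof}[Proof of Proposition \ref{P4}]
Let $h=n^{-1/d}$. The hypotheses give $h\le\sigma\le1$. For a large constant $K_1$ put
$$N=\lceil K_1\sigma^2/h^2\rceil,\qquad\ell_k=2^kNh,\qquad\Delta_k=[-\ell_k,\ell_k)^d\quad(k\ge0).$$
For $k\ge1$, the $k$th \emph{shell} $\Delta_k\setminus\Delta_{k-1}$ is a union of at most $(2^{k+1}N)^d$ \emph{cells} $h(j+[0,1)^d)$, $j\in\mathbf Z^d$. Let $\mathcal A$ be the event that $\Delta_0$ contains no center and that, for each $k$, every cell of the $k$th shell contains at most $K_2k$ centers.

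\emph{Step 1: the probability of $\mathcal A$.} First replace the centers by a Poisson process of intensity $2n\mu$. The cell counts are then independent, with means at most $2\kappa$. Fix $K_2$ so that such a count exceeds $K_2k$ with probability at most $2^{-(d+1)k}$ for every $k\ge1$. Then $\mathcal A$ has probability at least
$$e^{-2\kappa(2N)^d}\prod_{k\ge1}\big(1-2^{-(d+1)k}\big)^{(2^{k+1}N)^d}\ge e^{-CN^d}\ge e^{-Cn^2\sigma^{2d}} .$$
The event is preserved when points are deleted, and the process has fewer than $n$ points with probability at most $(2/e)^n$. So for $n$ independent centers,
$$\Pp(\mathcal A)\ge e^{-Cn^2\sigma^{2d}}-(2/e)^n .$$
We have $1\le n^2\sigma^{2d}\le c_1n$. If $c_1$ is chosen small after $K_1$, the second term is at most half the first.

\emph{Step 2: failure on $\mathcal A$.} Sort the centers of the $k$th shell by the class of $j$ modulo $2$ and by their rank within the cell. This gives at most $2^dK_2k$ classes $Y$, each with mutual distances at least $h$. The set $Y/\ell_k$ lies in $I\cap\{|y|\ge1/2\}$ and has mutual distances at least $1/(2^kN)$. Put $b_k=A_12^kN$. By Lemma \ref{L5}, there is a polynomial $q$ of degree at most $b_k$ with $q(y)=|y|^{-2b_k}$ on $Y/\ell_k$ and $\|q\|_I\le C4^{b_k}$. Then
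$$P_Y(z)=1-(y\cdot y)^{b_k}q(y),\qquad y=z/\ell_k,$$
vanishes on $Y$. A shell that contains a center has $\ell_k\le2(1+a)$, so $\omega(|y|)\le C\ell_k^{-2}\omega(|z|)$. By \eqref{poly} and \eqref{absorb}, for each $\eta'>0$ there is $K$, independent of $K_1$, such that
$$|P_Y(z)-1|\le\big(C|y|^2(1+|y|)\big)^{b_k}\le(\eta')^{b_k}\exp\big(Kb_k\ell_k^{-2}\omega(|z|)\big).$$
Since $b_k\ge2^k$, we can fix $\eta'$ so that the sum of $(\eta')^{b_k}$ over all classes is at most $\eta/2$. The corresponding sum of $Kb_k\ell_k^{-2}$ is at most
$$\frac{CK}{Nh^2}\sum_{k\ge1}k2^{-k}\le\frac{CK}{K_1\sigma^2}\le\frac\eta{\sigma^2}$$
for large $K_1$. So $P=\prod_YP_Y$ vanishes at every center, and expanding the product gives
$$|P(z)-1|\le(e^{\eta/2}-1)e^{\eta\sigma^{-2}\omega(|z|)}\le\eta\,e^{\eta\sigma^{-2}\omega(|z|)} .$$
Lemma \ref{L4} with $J'=\sigma^{-2}$ and $\xi=0$ yields $\dist(1,\HH)\ge3/5$.
\end{IEEEproof}

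\subsection{Proofs of Theorems \ref{T1} and \ref{T2} and Corollary \ref{C1}}

Take $C_0=\max\{2,C_1,C_2\}$. Then $n\ge C_0n_*$ implies $n\ge\sigma^{-d}$ and $n\ge C_1\varepsilon^{-d/r}$.

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
If $n\ge C_1J^d$, then $n\sigma^{2d}>1$, and Propositions \ref{P1} and \ref{P3} give the two bounds. Otherwise $J=\sigma^{-2}$, $\lambda=1$ and $n\sigma^{2d}<C_1$, so Proposition \ref{P2} applies. If $n\sigma^{2d}\le c_1$, Proposition \ref{P4} gives the matching lower bound. If $c_1<n\sigma^{2d}<C_1$, then both expressions for $\Lambda$, and the exponents in Propositions \ref{P2} and \ref{P3}, are all of order $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
The first assertion is contained in Proposition \ref{P1}. The second follows from Propositions \ref{P2} and \ref{P4}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{C1}]
Here $J=\varepsilon^{-1/r}$. Proposition \ref{P1} shows that the stated number of neurons suffices. Conversely, suppose that $p_n(\sigma,\varepsilon)\le\delta<1$. The bound $E(\Theta)\ge cn^{-r/d}$ forces $n\ge cJ^d$. Proposition \ref{P3} then gives $\log(1/\delta)\le C(n/J)^{d/(d-1)}\log(2\lambda)$, and we solve for $n$.
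\end{IEEEproof}

\section{Conclusions}

We have determined the order of the failure exponent of ELM with Gaussian kernel. The uncertainty problem raised in \cite{PartII} is real for $d\ge2$, but accuracy starts to cost confidence only below the level $\sigma^{2r}$. For wide kernels the exponent grows like $n^{d/(d-1)}$, so one large hidden layer is more reliable than many small ones. In one variable, sufficiently wide kernels have no uncertainty at all.

These results concern the hypothesis space in exact arithmetic. We have not bounded the output weights or the conditioning of the least squares problem, and our constants depend on $d$. We close with the question that this leaves open.

\begin{question}
Let $d\ge2$, fix $\sigma$ and $\varepsilon$, and allow only output weights with $\sum|a_j|\le e^t$. For $t=\infty$ the failure exponent is of order $n^{d/(d-1)}$. What is its order as a function of $n$ and $t$, and how large must $t$ be before the full exponent is reached?
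\end{question}

\end{document}
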